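# Exact penalization of mathematical programs with vanishing constraints without error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoheisel, Kanzow and Outrata introduced a penalty function tailored to mathematical programs with vanishing constraints (MPVCs) and proved its exactness under MPVC-MFCQ. Later extensions use weaker constraint qualifications, which still imply a local error bound. We show that, for continuously differentiable data, this function is exact at every B-stationary local minimizer whose M-multipliers form a bounded set. This first-order condition is strictly weaker than MPVC-MFCQ and implies neither an error bound nor the MPVC Guignard condition. It is enough to bound a smaller set of multipliers. In that form the condition is necessary and sufficient for exactness with all objectives that share the given minimizer and gradient, and it yields the sharp penalty threshold for this class. We also determine the weakest sufficient condition that uses only values and gradients at the minimizer. Finally, we show that MPVC-LICQ alone does not make the classical $l_1$-penalty function exact for continuously differentiable objectives, which answers a question of the above authors.

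## 1. Introduction

The subject of this paper is the *mathematical program with vanishing constraints* (MPVC)

$$
\min f(x)\quad\text{s.t.}\quad H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0\quad (i=1,\dots,l), \tag{1}
$$

with continuously differentiable functions $f,G_i,H_i:\mathbb R^n\to\mathbb R$ and feasible set $X$. This class was introduced in [1] as a model for truss topology design. Ordinary constraints $u(x)\le0$ and $h(x)=0$ are included through the pairs $(G_i,H_i)=(u,1)$ and $(1,h)$.

Hoheisel, Kanzow and Outrata [2] proposed the penalty function

$$
P^{VC}(x,\alpha):=f(x)+\alpha r(x),\qquad r(x):=\max_{i=1,\dots,l}\max\{0,-H_i(x),\min\{G_i(x),H_i(x)\}\}. \tag{2}
$$

The outer maximum may be replaced by any $l_p$-norm without affecting exactness. Their main result [2, Theorem 4.5] says that $P^{VC}$ is exact at a local minimizer $x^*$ satisfying MPVC-MFCQ.

This assumption has since been relaxed to generalized quasinormality [3], directional quasinormality [4,5] and piecewise RCPLD [6]. Each of these conditions implies the local error bound

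$$
d_X(x)\le \kappa\, r(x)\quad\text{for all }x\text{ near }x^*, \tag{3}
$$

also known as metric subregularity. Among conditions on the constraints alone, (3) cannot be weakened; see Remark 3.9. Further progress therefore has to involve the objective. Known ways of doing so are to require the error bound only along critical directions, cf. [7], or to assume second-order sufficient conditions [8].

We use the size of the multipliers instead. For a local minimizer $x^*$ of (1), we prove the following.

* If $x^*$ is B-stationary and its set of M-multipliers is bounded, then $P^{VC}$ is exact at $x^*$ (Corollary 4.3). Both assumptions follow from MPVC-MFCQ and can be checked by finitely many linear programs. They can hold when (3) fails along a critical direction and no second-order sufficient condition applies (Example 4.5).
* The penalty function is exact for *all* $C^1$ objectives with local minimizer $x^*$ and gradient $\nabla f(x^*)$ if and only if $x^*$ is B-stationary and its *essential* multipliers are bounded. At a B-stationary point, the supremum of their $l_1$-norms is the sharp penalty threshold for this class of objectives (Theorem 4.2).
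* A condition on the linearized program characterizes when the values and gradients at $x^*$ alone guarantee exactness (Theorem 5.2).
* It was asked in [2] whether MPVC-LICQ makes the classical $l_1$-penalty function exact when bi-active indices are present. A result under an additional assumption is given in [9], and the question is recorded as open in [3]. For $C^1$ objectives the answer is negative, and we identify the missing assumption (Corollary 6.2 and Example 6.3).

Several ideas come from earlier work. For nonlinear programs, a nonempty bounded multiplier set is equivalent to MFCQ [10], so the first result gains nothing there. The gain for MPVCs is due to the nonconvex sign conditions on M-multipliers. Multipliers accompanied by a sequence of violating points go back to [11,12]. They were adapted to complementarity constraints in [13], and their boundedness under quasinormality is known [14]. Sets of maximally violated constraints occur in formulas for error bound moduli [15]. Lemma 3.4 is a version of Ekeland's argument, which is used for error bounds in, e.g., [5]. Proving optimality of a first-order criterion by $C^1$ perturbations follows [16], where this is done for metric subregularity.

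Section 2 collects definitions. Section 3 treats a general program with max–min constraints, and Section 4 applies the outcome to MPVCs. Section 5 contains the weakest first-order condition, Section 6 deals with the $l_1$-penalty function, and Section 7 concludes.

*Notation.* On $\mathbb R^n$, $\|\cdot\|$ is the Euclidean norm, $B_R$ is the closed ball of radius $R$ about the origin, and $d_X$ is the Euclidean distance to $X$. Distances to subsets of $\mathbb R^{2l}$ are taken in the maximum norm. The Bouligand tangent cone to $S$ at $z$ is $\mathcal T_S(z)$. Vectors are *positively dependent* if a nontrivial nonnegative combination of them vanishes. The supremum of an empty set of norms is $0$. Throughout, $x^*$ is a local minimizer of the program under consideration and

$$\xi:=\nabla f(x^*).$$

## 2. Preliminaries

As in [2], let $I_+$ and $I_0$ contain the indices with $H_i(x^*)>0$ and $H_i(x^*)=0$, respectively. A second subscript records the sign of $G_i(x^*)$, so that $I_+=I_{+0}\cup I_{+-}$ and $I_0=I_{0+}\cup I_{00}\cup I_{0-}$. Put

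$$
C:=\{(a,b)\mid b\ge0,\ ab\le0\},\qquad \Lambda:=C^l,\qquad F:=(G_i,H_i)_{i=1}^l,
$$

and let $A:=F'(x^*)$ and $T:=\mathcal T_\Lambda(F(x^*))$. Then $r=d_\Lambda\circ F$ by [2, Corollary 4.7], and $\{d\mid Ad\in T\}$ is the MPVC-linearized cone.

**Definition 2.1.** (a) A vector $\eta=(\eta^G,\eta^H)$ is an *M-multiplier* if

$$
\xi+\sum_{i=1}^l\eta_i^G\nabla G_i(x^*)-\sum_{i=1}^l\eta_i^H\nabla H_i(x^*)=0 \tag{4}
$$

and

$$
\begin{aligned}
&\eta_i^G\ge0\ \ (i\in I_{+0}\cup I_{00}),\qquad \eta_i^G=0\ \ \text{otherwise},\\
&\eta_i^H=0\ \ (i\in I_+),\qquad \eta_i^H\ge0\ \ (i\in I_{0-}),\qquad \eta_i^G\eta_i^H=0\ \ (i\in I_{00}).
\end{aligned} \tag{5}
$$

(b) An M-multiplier is *strong* if $\eta_i^G=0$ and $\eta_i^H\ge0$ for $i\in I_{00}$. If one exists, $x^*$ is *strongly stationary*.

(c) The point $x^*$ is *B-stationary* if $\xi^Td\ge0$ whenever $Ad\in T$.

B-stationarity is thus meant in the linearized sense. It holds at local minimizers under the Guignard condition MPVC-GCQ [17], which says that $\mathcal T_X(x^*)$ and the MPVC-linearized cone have the same polar. Strong stationarity is equivalent to the KKT conditions of (1); see [1].

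**Definition 2.2.** (a) *MPVC-MFCQ* holds at $x^*$ if the gradients $\nabla H_i(x^*)$ $(i\in I_{0+}\cup I_{00})$ are linearly independent and some $d$ orthogonal to them satisfies

$$\nabla H_i(x^*)^Td>0\ \ (i\in I_{0-}),\qquad \nabla G_i(x^*)^Td<0\ \ (i\in I_{+0}\cup I_{00}).$$

(b) *MPVC-LICQ* holds at $x^*$ if the gradients $\nabla H_i(x^*)$ $(i\in I_0)$ and $\nabla G_i(x^*)$ $(i\in I_{+0}\cup I_{00})$ are linearly independent.

MPVC-LICQ implies MPVC-MFCQ, and under MPVC-LICQ a local minimizer has exactly one strong multiplier [1]. Under MPVC-MFCQ,

$$
\sum_i\eta_i^G\nabla G_i(x^*)-\sum_i\eta_i^H\nabla H_i(x^*)=0\ \text{ and (5)}\quad\Longrightarrow\quad \eta=0. \tag{6}
$$

Indeed, multiplication by $d$ gives $\eta^G=0$ and $\eta_i^H=0$ for $i\in I_{0-}$, and linear independence removes the remaining components.

**Definition 2.3.** Let $r\ge0$ be a function with zero set $X$. Let $\mathcal F$ be the set of all $C^1$ functions $g$ that have $x^*$ as a local minimizer on $X$ and satisfy $\nabla g(x^*)=\xi$. For $g\in\mathcal F$, put

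$$
\alpha(g):=\inf\{\alpha\ge0\mid x^*\text{ is a local minimizer of }g+\alpha r\}\in[0,\infty].
$$

The penalty function $f+\alpha r$ is *exact* at $x^*$ if $\alpha(f)<\infty$. It is *stably exact* at $x^*$ if $\alpha(g)<\infty$ for all $g\in\mathcal F$.

Note that $x^*$ is a local minimizer of $g+\alpha r$ for every $\alpha>\alpha(g)$. Any exactness theorem whose assumptions involve only the constraints and $\nabla f(x^*)$, such as [2, Theorem 4.5], automatically gives stable exactness.

## 3. A program with max–min constraints

Let $f$ and $c=(c_1,\dots,c_m)$ be continuously differentiable, and let $K_1,\dots,K_N$ be a partition of $\{1,\dots,m\}$ into nonempty *groups*. In this section we study

$$
\min f(x)\quad\text{s.t.}\quad \min_{j\in K_k}c_j(x)\le0\quad(k=1,\dots,N), \tag{7}
$$

with feasible set $X$, local minimizer $x^*$ and penalty term

$$
r(x):=\max\Big\{0,\ \max_k\min_{j\in K_k}c_j(x)\Big\}.
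$$

Near $x^*$, only the groups whose minimum at $x^*$ is zero affect $r$. Within these groups, only the indices with $c_j(x^*)=0$ matter. Replacing those $c_j$ by the linear forms $d\mapsto\nabla c_j(x^*)^Td$ gives a function $\rho\ge0$ with

$$
r(x^*+d)=\rho(d)+o(\|d\|).
$$

We call $x^*$ *B-stationary* for (7) if $\xi^Td\ge0$ whenever $\rho(d)=0$, and we put

$$
\alpha_0:=\inf\{\alpha\ge0\mid \xi^Td+\alpha\rho(d)\ge0\ \ \forall d\in\mathbb R^n\}.
$$

This infimum is attained if it is finite.

**Lemma 3.1.** *One has $\alpha_0\le\alpha(g)$ for all $g\in\mathcal F$. Moreover, $\alpha_0<\infty$ if and only if $x^*$ is B-stationary.*

**Proof.** The first claim follows by taking directional derivatives, and $\alpha_0<\infty$ clearly implies B-stationarity. Conversely, $\mathbb R^n$ is a finite union of finitely generated cones on each of which $\rho$ is linear. It therefore suffices to have $\xi^Td+\alpha\rho(d)\ge0$ for finitely many generators $d$. Under B-stationarity, this holds for large $\alpha$. $\square$

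Let $x\notin X$. We call $J\subseteq\{1,\dots,m\}$ *tight at $x$* if it contains at most one index from each group and

$$
c_j(x)=\min_{j'\in K_k}c_{j'}(x)=r(x)\quad\text{whenever }j\in J\cap K_k .
$$

Subsets of tight sets are tight.

**Definition 3.2.** Let $\lambda\in\mathbb R^m_+$ satisfy $\xi+c'(x^*)^T\lambda=0$.

(a) We call $\lambda$ an *enhanced multiplier* if there are infeasible points $x^\nu\to x^*$ at which the support of $\lambda$ is tight.

(b) We call $\lambda$ an *essential multiplier* if such a sequence can be chosen with

$$
\limsup_{\nu\to\infty,\ y\to x^*,\ y\in X}\ \frac{\lambda^Tc(y)}{\|y-x^\nu\|}\le0. \tag{8}
$$

Condition (8) means that, for each $\varepsilon>0$, the quotient is at most $\varepsilon$ for all large $\nu$ and all feasible $y$ in some neighbourhood of $x^*$ that does not depend on $\nu$. The point $y=x^*$ is included.

In contrast to [12–14], part (a) asks the constraints in the support to be violated *equally and maximally*. Consequently,

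$$
\lambda^Tc(x^\nu)=\|\lambda\|_1\,r(x^\nu). \tag{9}
$$

The next two lemmas produce multipliers from a failure of exactness.

**Lemma 3.3.** *Let $g\in\mathcal F$, $0<\alpha_\nu\to\beta<\infty$ and $0\le\delta_\nu\to0$. Let $x^\nu\to x^*$ be infeasible points such that $x^\nu$ is a local minimizer of $g+\alpha_\nu r+\delta_\nu\|\cdot-x^\nu\|$. Then there is an enhanced multiplier $\lambda$ with $\|\lambda\|_1=\beta$ whose support is tight along a subsequence of $\{x^\nu\}$.*

**Proof.** Fix $\nu$. In each group $K_k$ choose an index $j(k)$ that attains the minimum at $x^\nu$, and put $\hat r:=\max_kc_{j(k)}$. Since $r(x^\nu)>0$, we have $r\le\hat r$ near $x^\nu$, with equality at $x^\nu$. Hence $x^\nu$ is a local minimizer of $g+\alpha_\nu\hat r+\delta_\nu\|\cdot-x^\nu\|$.

The subdifferential of a maximum of finitely many $C^1$ functions is the convex hull of the active gradients [18, Proposition 2.3.12]. So there is $\lambda^\nu\ge0$, with support tight at $x^\nu$, such that

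$$
\|\lambda^\nu\|_1=\alpha_\nu,\qquad \|\nabla g(x^\nu)+c'(x^\nu)^T\lambda^\nu\|\le\delta_\nu .
$$

Along a subsequence, $\lambda^\nu\to\lambda$ and the support of $\lambda$ lies in that of $\lambda^\nu$. This $\lambda$ has the required properties. $\square$

**Lemma 3.4.** *Let $g\in\mathcal F$, and let $\alpha,\delta>0$ satisfy $\xi^Td+\alpha\rho(d)\ge-\delta\|d\|$ for all $d$. Suppose that $x^*$ is not a local minimizer of $\Phi:=g+\alpha r$. Then there are infeasible points $x$, arbitrarily close to $x^*$, such that $\Phi(x)<g(x^*)$ and*

$$
\Phi(z)\ge\Phi(x)-4\delta\|z-x\|\quad\text{whenever }\|z-x^*\|\le2\|x-x^*\|.
$$

**Proof.** Assume $x^*=0$ and $g(0)=0$. For every small $R>0$ we have $g\ge0$ on $X\cap B_R$ and $\Phi(z)\ge-2\delta\|z\|$ on $B_R$. Choose $u\in B_{R/4}$ with $\Phi(u)<0$, and let $x$ minimize $\Phi+4\delta\|\cdot-u\|$ over $B_R$. Then

$$\Phi(x)+4\delta\|x-u\|\le\Phi(u)<0 .$$

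Thus $\Phi(x)<0$, and $x$ is infeasible. The same inequality gives $\|x-u\|<\|x\|/2$, whence $\|x\|<2\|u\|\le R/2$. By the minimality of $x$ and the triangle inequality, the asserted estimate holds for all $z\in B_R$. $\square$

In the opposite direction, we need to construct objectives for which the penalty parameter must be large.

**Lemma 3.5.** *Let $x^\nu\to x^*$ be infeasible points, and let $\beta_\nu\to\beta\in[0,\infty]$, $0<\varepsilon_\nu\to0$ and $\sigma\in(0,1/4]$. Suppose that*

$$
f(y)\ge f(x^\nu)+\beta_\nu r(x^\nu)-\varepsilon_\nu\|y-x^\nu\| \tag{10}
$$

*for $y=x^*$ and for all $y\in X$ with $\|y-x^\nu\|\le\sigma\|x^\nu-x^*\|$. Then there are functions $g\in\mathcal F$ with $\alpha(g)\ge\beta$ for which $\sup|g-f|+\sup\|\nabla g-\nabla f\|$ is arbitrarily small.*

**Proof.** Assume $x^*=0$ and $f(0)=0$. Pass to a subsequence with $\|x^{\nu+1}\|\le\|x^\nu\|/2$. The closed balls $D_\nu$ with centre $x^\nu$ and radius $\sigma\|x^\nu\|$ are then pairwise disjoint and do not contain $0$. We may also assume $f\ge0$ on each $X\cap D_\nu$. Put

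$$
b_\nu:=f(x^\nu)+\beta_\nu r(x^\nu),\qquad \tau_\nu(y):=\max\Big\{0,\ b_\nu-\frac{\varepsilon_\nu}{\sigma}\|y-x^\nu\|\Big\}.
$$

Taking $y=0$ in (10) gives $b_\nu\le\varepsilon_\nu\|x^\nu\|$, so $\tau_\nu$ vanishes outside $D_\nu$. The other instances of (10) give $\tau_\nu\le f$ on $X\cap D_\nu$.

Let $\omega_\nu:=\varepsilon_\nu r(x^\nu)>0$. Convolve $\max\{0,\tau_\nu-\omega_\nu/2\}$ with a mollifier of radius at most $\sigma\omega_\nu/(2\varepsilon_\nu)$. Since $\tau_\nu$ has Lipschitz constant $\varepsilon_\nu/\sigma$, the result is a smooth function $h_\nu$ with

$$
\max\{0,\tau_\nu-\omega_\nu\}\le h_\nu\le\tau_\nu,\qquad \|\nabla h_\nu\|\le\varepsilon_\nu/\sigma .
$$

The supports are disjoint, so $h:=\sum_{\nu\ge\nu_0}h_\nu$ converges uniformly together with its gradient. Hence $h$ is $C^1$, $h(0)=0$, $\nabla h(0)=0$, and the $C^1$-norm of $h$ tends to zero as $\nu_0\to\infty$.

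The function $g:=f-h$ is nonnegative on $X$ near $0$, and so $g\in\mathcal F$. Finally,

$$
g(x^\nu)\le f(x^\nu)-b_\nu+\omega_\nu=-(\beta_\nu-\varepsilon_\nu)\,r(x^\nu).
$$

For $\alpha<\beta$, the function $g+\alpha r$ is therefore negative at $x^\nu$ for all large $\nu$. $\square$

**Theorem 3.6.** *Let $x^*$ be a B-stationary local minimizer of (7). Then*

$$
\max_{g\in\mathcal F}\alpha(g)=\alpha^*:=\sup\{\|\lambda\|_1\mid\lambda\text{ is an essential multiplier}\}\in[0,\infty].
$$

*The maximum is attained by functions arbitrarily close to $f$ in the $C^1$-norm.*

**Proof.** We first show $\alpha(g)\le\alpha^*$ for $g\in\mathcal F$, and we may assume $\alpha(g)>0$. By Lemma 3.1, it suffices to find an essential multiplier of norm $\beta$ for each finite $\beta>0$ with $\alpha_0\le\beta\le\alpha(g)$.

Let $L>0$ be a Lipschitz constant of $r$ near $x^*$. Choose $0<\alpha_\nu<\beta$ with $\alpha_\nu\to\beta$, and put $\delta_\nu:=L(\beta-\alpha_\nu)$. Since $\beta\ge\alpha_0$ and $\rho(d)\le L\|d\|$,

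$$\xi^Td+\alpha_\nu\rho(d)\ge-\delta_\nu\|d\|\quad\text{for all }d.$$

As $\alpha_\nu<\alpha(g)$, Lemma 3.4 provides infeasible points $x^\nu\to x^*$ that locally minimize $g+\alpha_\nu r+4\delta_\nu\|\cdot-x^\nu\|$ and satisfy

$$
g(x^\nu)+\alpha_\nu r(x^\nu)<g(x^*). \tag{11}
$$

By Lemma 3.3, after passing to a subsequence, these points belong to an enhanced multiplier $\lambda$ with $\|\lambda\|_1=\beta$.

To verify (8), put $\ell:=g+\lambda^Tc$ and let $y\in X$ be near $x^*$. Then $g(y)\ge g(x^*)$ and $r(x^\nu)\le L\|y-x^\nu\|$. By (9) and (11),

$$
\ell(x^\nu)=g(x^\nu)+\beta r(x^\nu)<g(y)+\delta_\nu\|y-x^\nu\|.
$$

Therefore

$$
\lambda^Tc(y)=\ell(y)-g(y)<\ell(y)-\ell(x^\nu)+\delta_\nu\|y-x^\nu\|.
$$

Since $\ell$ is $C^1$ and $\nabla\ell(x^*)=0$, condition (8) follows.

It remains to show that $\alpha^*$ is attained. If $\alpha^*=0$, take $g=f$. Otherwise choose essential multipliers $\lambda^\nu$ with $\beta_\nu:=\|\lambda^\nu\|_1\to\alpha^*$.

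Fix $\nu$ and put $\ell_\nu:=f+(\lambda^\nu)^Tc$. There is a ball $U_\nu$ about $x^*$ on which $\ell_\nu$ has Lipschitz constant $1/(2\nu)$, and on which the quotient in (8) is at most $1/(2\nu)$ for all late members of the sequence belonging to $\lambda^\nu$. Choose such a member $z^\nu$ so that $\|z^\nu-x^*\|$ is less than $1/\nu$ and less than half the radius of $U_\nu$. For $y\in X\cap U_\nu$, (9) gives

$$
f(y)=\ell_\nu(y)-(\lambda^\nu)^Tc(y)\ge f(z^\nu)+\beta_\nu r(z^\nu)-\tfrac1\nu\|y-z^\nu\|.
$$

Lemma 3.5, with $\varepsilon_\nu=1/\nu$ and $\sigma=1/4$, completes the proof. $\square$

Together with Lemma 3.1, this gives a characterization.

**Corollary 3.7.** *The function $f+\alpha r$ is stably exact at a local minimizer $x^*$ of (7) if and only if $x^*$ is B-stationary and its essential multipliers form a bounded set.*

Boundedness of the larger set of enhanced multipliers is a question about finitely many index sets. Let $\mathcal J$ be the family of all sets that are tight along some sequence of infeasible points converging to $x^*$. This family does not depend on $f$.

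**Proposition 3.8.** (a) *The enhanced multipliers are unbounded if and only if, for some $J\in\mathcal J$, the gradients $\nabla c_j(x^*)$ $(j\in J)$ are positively dependent and generate a convex cone containing $-\xi$.*

(b) *If all groups are singletons, every enhanced multiplier is essential.*

**Proof.** The set of enhanced multipliers is the union, over $J\in\mathcal J$, of the polyhedra

$$\{\lambda\ge0\mid \operatorname{supp}\lambda\subseteq J,\ \xi+c'(x^*)^T\lambda=0\}.$$

A polyhedron is unbounded precisely when it is nonempty and has a nonzero recession direction. This proves (a). In case (b), $c(y)\le0$ on $X$, so (8) is automatic. $\square$

**Remark 3.9.** Suppose that (3) fails at a feasible point $x^*$. Then there are infeasible $x^\nu\to x^*$ with $d_X(x^\nu)\ge\nu^2r(x^\nu)$. Inequality (10) holds for all $y\in X$ with $f=0$, $\beta_\nu=\nu$ and $\varepsilon_\nu=1/\nu$. By Lemma 3.5, exactness fails for some $C^1$ objective with local minimizer $x^*$. Hence every condition on the constraints alone that guarantees exactness for all $C^1$ objectives implies (3).

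## 4. Exactness of the MPVC-tailored penalty function

The MPVC (1) is the instance of (7) with the two groups $\{-H_i\}$ and $\{G_i,H_i\}$ for each $i$. The penalty term is then the one in (2). Since $\Lambda-F(x^*)$ coincides with $T$ near the origin, we have $\rho(d)=d_T(Ad)$, and the two notions of B-stationarity agree.

**Definition 4.1.** An M-multiplier $\eta$ is *enhanced* if there are infeasible points $x^\nu\to x^*$ such that, for all $i$ and $\nu$,

$$
\begin{aligned}
\eta_i^G>0\ &\Longrightarrow\ r(x^\nu)=G_i(x^\nu)\le H_i(x^\nu),\\
\eta_i^H<0\ &\Longrightarrow\ r(x^\nu)=H_i(x^\nu)\le G_i(x^\nu),\\
\eta_i^H>0\ &\Longrightarrow\ r(x^\nu)=-H_i(x^\nu).
\end{aligned} \tag{12}
$$

It is *essential* if the sequence can be chosen so that also

$$
\limsup_{\nu\to\infty,\ y\to x^*,\ y\in X}\ \frac{\sum_i\big(\eta_i^GG_i(y)-\eta_i^HH_i(y)\big)}{\|y-x^\nu\|}\le0. \tag{13}
$$

For a strong multiplier, the numerator in (13) is nonpositive at feasible points near $x^*$. In particular, (13) is automatic when $I_{00}=\emptyset$.

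We can now state the main result.

**Theorem 4.2.** *Let $x^*$ be a local minimizer of (1), and let $\alpha^*$ be the supremum of $\|\eta\|_1$ over all essential M-multipliers. The following statements are equivalent.*

(a) *$P^{VC}$ is stably exact at $x^*$.*

(b) *The point $x^*$ is B-stationary and $\alpha^*<\infty$.*

*If they hold, then $x^*$ is a local minimizer of $P^{VC}(\cdot,\alpha)$ for every $\alpha>\alpha^*$, and $\max_{g\in\mathcal F}\alpha(g)=\alpha^*$. If they fail, then exactness fails for objectives in $\mathcal F$ arbitrarily close to $f$ in the $C^1$-norm.*

**Proof.** Consider a set that is tight at $x$. If it contains $-H_i$, then $H_i(x)<0$. If it contains $G_i$ or $H_i$, then $H_i(x)>0$. Hence it contains at most one of the three functions $-H_i,G_i,H_i$.

Given an enhanced multiplier $\lambda$ in the sense of Definition 3.2, put

$$\eta_i^G:=\lambda_{G_i},\qquad \eta_i^H:=\lambda_{-H_i}-\lambda_{H_i}.$$

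Then $\|\eta\|_1=\|\lambda\|_1$ and $\eta_i^G\eta_i^H=0$, and both (4) and (12) hold. Passing to the limit in (12) gives the remaining conditions in (5).

Conversely, an enhanced M-multiplier arises in this way from $\lambda_{G_i}:=\eta_i^G$, $\lambda_{-H_i}:=\max\{\eta_i^H,0\}$ and $\lambda_{H_i}:=\max\{-\eta_i^H,0\}$. Under this correspondence, (8) becomes (13). The assertions now follow from Lemma 3.1 and Theorem 3.6. $\square$

Dropping (13), or both (12) and (13), gives simpler sufficient conditions.

**Corollary 4.3.** *Let $x^*$ be a B-stationary local minimizer of (1). Suppose that $\|\eta\|_1\le\bar\alpha$ for all M-multipliers, or merely for all enhanced M-multipliers, where $0\le\bar\alpha<\infty$. Then the following hold for every $\alpha>\bar\alpha$.*

(a) *The point $x^*$ is a local minimizer of $P^{VC}(\cdot,\alpha)$.*

(b) *Every local minimizer of $P^{VC}(\cdot,\alpha)$ sufficiently close to $x^*$ is a local minimizer of (1).*

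**Proof.** Part (a) follows from $\alpha^*\le\bar\alpha$. If infeasible local minimizers of $P^{VC}(\cdot,\alpha)$ converged to $x^*$, Lemma 3.3 would give an enhanced multiplier of norm $\alpha$. So the local minimizers near $x^*$ are feasible. As $P^{VC}(\cdot,\alpha)=f$ on $X$, part (b) follows. $\square$

The MPVC-linearized cone and the set of M-multipliers are finite unions of explicit polyhedra. B-stationarity and boundedness of the M-multipliers can therefore be decided by finitely many linear programs. The next result shows that the exactness theorems based on (3), including [2, Theorem 4.5], are special cases of Theorem 4.2.

**Proposition 4.4.** *Let $x^*$ be a local minimizer of (1).*

(a) *If (3) holds with $\kappa>0$, then $x^*$ is B-stationary and $\alpha^*\le\kappa\|\xi\|$.*

(b) *If MPVC-MFCQ holds, then $x^*$ is B-stationary and the set of all M-multipliers is bounded.*

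**Proof.** (a) If $\rho(d)=0$, then (3) gives $d_X(x^*+td)=o(t)$, and local minimality yields $\xi^Td\ge0$. Now let $\lambda$ be essential with sequence $\{x^\nu\}$, and let $y^\nu$ be a point of $X$ nearest to $x^\nu$. By (9) and (3),

$$
\begin{aligned}
\lambda^Tc(y^\nu)&=\|\lambda\|_1r(x^\nu)-\xi^T(y^\nu-x^\nu)+o(\|y^\nu-x^\nu\|)\\
&\ge\big(\|\lambda\|_1/\kappa-\|\xi\|-o(1)\big)\|y^\nu-x^\nu\|.
\end{aligned}
$$

Condition (8) now gives $\|\lambda\|_1\le\kappa\|\xi\|$.

(b) MPVC-MFCQ implies (3) by [2, Proposition 3.4 and Corollary 4.4], so $x^*$ is B-stationary. An unbounded sequence of M-multipliers would, after normalization, have an accumulation point contradicting (6). $\square$

Even the simplest form of Corollary 4.3 reaches beyond error bounds.

**Example 4.5.** Let $n=3$, $x^*=0$ and

$$
(G_1,H_1)=(x_1^2+x_2^2,\ x_2),\qquad (G_2,H_2)=(x_3,\ x_3).
$$

Then $X$ is the $x_1$-axis and $I_{00}=\{1,2\}$. Let $f$ be any $C^1$ function with $\xi=(0,1,-1)^T$ whose restriction to $X$ has a local minimum at $0$.

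The MPVC-linearized cone is $\{d\mid d_2\ge0,\ d_3=0\}$, so $x^*$ is B-stationary. There are exactly two M-multipliers, given by

$$
(\eta_1^G,\eta_1^H)=(0,1),\qquad (\eta_2^G,\eta_2^H)\in\{(1,0),(0,-1)\}.
$$

Corollary 4.3 gives $\alpha(f)\le2$, and the direction $(0,-1,1)^T$ shows $\alpha_0\ge2$. Thus $\alpha(f)=2$.

However, MPVC-GCQ fails, because $(0,1,0)^T$ is polar to $\mathcal T_X(0)$ but not to the linearized cone. At the points $(t,t^{3/2},0)$ with small $t>0$, we have $r=t^2+t^3$ and $d_X=t^{3/2}$. So (3) fails even along the critical direction $(1,0,0)^T$. The minimizer need not be strict, as $f=x_2-x_3$ shows, and then no second-order sufficient condition holds. Finally, $x^*$ is not strongly stationary, so the classical $l_1$-penalty function is not exact.

Each of the two refinements in Definition 4.1 enlarges the scope further.

**Example 4.6.** Let $n=2$ and $x^*=0$.

(a) Take $(G_1,H_1)=(-1,x_1)$, $(G_2,H_2)=(1,x_1x_2)$ and $f=x_1$. The origin is B-stationary. The M-multipliers have $\eta^G=0$, $\eta_1^H=1$ and arbitrary $\eta_2^H$. If $\eta_2^H\ne0$, then (12) requires $-x_1^\nu=|x_1^\nu x_2^\nu|>0$, which is impossible near $0$. So the enhanced M-multipliers are bounded, although the M-multipliers are not. The points $(t,t)$ show that (3) fails.

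(b) Take $(G_1,H_1)=(1,x_2/2)$, $(G_2,H_2)=(x_1^2,x_2)$ and $f=0$. The points $(t,3t^2/2)$ show that every $\eta$ whose only nonzero entry is $\eta_2^G>0$ is enhanced. On the other hand, $d_X(x)=|x_2|\le2r(x)$ near $0$, so $\alpha^*=0$ by Proposition 4.4. Hence (13) cannot be omitted from the characterization in Theorem 4.2.

## 5. The weakest first-order condition

MPVC-MFCQ, B-stationarity and boundedness of the M-multipliers depend only on $F(x^*)$, $A$ and $\xi$. We now determine exactly when these data guarantee exactness.

Call $d$ *critical* if $Ad\in T$ and $\xi^Td=0$, and put $T_d:=\mathcal T_T(Ad)$. Since $T$ is a finite union of polyhedral cones, only finitely many cones $T_d$ occur.

**Definition 5.1.** *Condition (L)* holds at $x^*$ if, for every critical $d\ne0$, there are $\gamma,\kappa>0$ such that each $q\in\mathbb R^{2l}$ admits some $w\in\mathbb R^n$ with

$$
q+Aw\in T_d,\qquad \xi^Tw+\gamma\|w\|\le\kappa\,d_{T_d}(q). \tag{14}
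$$

In (14), the step $w$ that restores feasibility may be long compared with the residual, provided that it lowers the linearized objective in proportion to its length.

**Theorem 5.2.** *Let $x^*$ be a local minimizer of (1). The following statements are equivalent.*

(a) *The point $x^*$ is B-stationary and Condition (L) holds.*

(b) *The tailored penalty function is exact at $x^*$ for every MPVC with $C^1$ data $\tilde f,\tilde F$ that has $x^*$ as a local minimizer and satisfies $\tilde F(x^*)=F(x^*)$, $\tilde F'(x^*)=A$ and $\nabla\tilde f(x^*)=\xi$.*

**Proof.** Assume $x^*=0$. Both statements imply B-stationarity, the second by Lemma 3.1. So we may assume $\alpha_0<\infty$.

We begin with two facts about a critical direction $d$. Near each of its points, a finite union of polyhedra coincides with the translate of its tangent cone. Apply this to $\Lambda$ at $F(0)$ and to $T$ at $Ad$. We obtain $s>0$ such that, for all small $t>0$,

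$$
d_\Lambda\big(F(0)+tAd+q\big)=d_T(tAd+q)=d_{T_d}(q)\quad\text{whenever }\|q\|_\infty\le st. \tag{15}
$$

Next, insert $d+tw$ with small $t>0$ into the inequality that defines $\alpha_0$. This gives

$$
\xi^Tw+\alpha_0\,d_{T_d}(Aw)\ge0\quad\text{for all }w. \tag{16}
$$

(a) $\Rightarrow$ (b). Statement (a) depends only on $F(0)$, $A$ and $\xi$, so it suffices to treat the given MPVC. Choose $\gamma,\kappa$ valid for all the finitely many cones $T_d$ in Condition (L), and let $\alpha>\max\{\kappa,\alpha_0\}$. Suppose that $0$ is not a local minimizer of $\Phi:=f+\alpha r$.

Let $x^\nu\to0$ be given by Lemma 3.4 with $\delta=1/\nu$. Put $t_\nu:=\|x^\nu\|$ and assume, along a subsequence, that $x^\nu/t_\nu\to d$. From $\Phi(x^\nu)<f(0)$ we get $\xi^Td+\alpha\rho(d)\le0$. Since $\alpha>\alpha_0$, it follows that $\rho(d)=0$ and $\xi^Td=0$. Thus $d$ is a critical unit vector.

Put $q^\nu:=F(x^\nu)-F(0)-t_\nu Ad=o(t_\nu)$. By (15), $d_{T_d}(q^\nu)=r(x^\nu)>0$ for large $\nu$. Let $w^\nu$ satisfy (14) for $q^\nu$; then $w^\nu\ne0$. Both $d_{T_d}(q^\nu)$ and $d_{T_d}(Aw^\nu)$ are at most $\|q^\nu\|_\infty$. Hence (14) and (16) yield

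$$
\gamma\|w^\nu\|\le(\kappa+\alpha_0)\|q^\nu\|_\infty=o(t_\nu).
$$

Since $F$ is $C^1$,

$$F(x^\nu+w^\nu)=F(0)+t_\nu Ad+(q^\nu+Aw^\nu)+o(\|w^\nu\|),$$

and (15) gives $r(x^\nu+w^\nu)=o(\|w^\nu\|)$. Using (14) and $\kappa<\alpha$, we conclude that

$$
\Phi(x^\nu+w^\nu)=f(x^\nu)+\xi^Tw^\nu+o(\|w^\nu\|)\le\Phi(x^\nu)-\big(\gamma-o(1)\big)\|w^\nu\|.
$$

For large $\nu$ we have $\|x^\nu+w^\nu\|\le2t_\nu$, and this contradicts the estimate in Lemma 3.4.

(b) $\Rightarrow$ (a). Suppose that Condition (L) fails for a critical unit vector $d$. For each $\nu$ there is then a vector $q^\nu$ such that

$$
\xi^Tw+\tfrac1\nu\|w\|>\nu\,d_{T_d}(q^\nu)\quad\text{whenever }q^\nu+Aw\in T_d. \tag{17}
$$

Testing $w=0$ shows $q^\nu\notin T_d$. By homogeneity we may assume $\|q^\nu\|_\infty=t_\nu^3$, where $t_\nu:=4^{-\nu}$.

Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on $B_{1/4}$ and equal to $0$ outside $B_{1/2}$. Define

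$$
e(x):=\sum_{\nu\ge1}\chi(x/t_\nu-d)\,q^\nu,\qquad \tilde F(x):=F(0)+Ax+e(x),\qquad \tilde f(x):=\xi^Tx+\|x\|^2 .
$$

The summands of $e$ have disjoint supports and derivatives of order $t_\nu^2$. Hence $e$ is $C^1$, $e'(0)=0$ and $\|e(x)\|_\infty\le8\|x\|^3$. If $x$ is near $0$ and feasible for the new MPVC, then $Ax+e(x)\in T$, so that

$$\xi^Tx\ge-\alpha_0d_T(Ax)\ge-8\alpha_0\|x\|^3 .$$

Thus $0$ is a local minimizer of the new MPVC.

Let $\tilde r$ be its penalty term and put $x^\nu:=t_\nu d$. Choose $\sigma\in(0,1/4]$ with $\|Aw\|_\infty\le s/2$ on $B_\sigma$. For large $\nu$, (15) gives

$$
\tilde r(x^\nu+w)=d_{T_d}(q^\nu+Aw)\quad\text{whenever }\|w\|\le\sigma t_\nu .
$$

In particular, $x^\nu$ is infeasible and $\tilde f(x^\nu)+\nu\tilde r(x^\nu)\le2t_\nu^2$. By (17), every feasible $y=x^\nu+w$ with $\|w\|\le\sigma t_\nu$ satisfies

$$
\tilde f(y)\ge\tilde f(x^\nu)+\nu\tilde r(x^\nu)-\big(\tfrac1\nu+2t_\nu\big)\|w\|.
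$$

So Lemma 3.5 applies with $\beta_\nu=\nu$ and $\varepsilon_\nu=1/\nu+2t_\nu$. It provides an objective with gradient $\xi$ and local minimizer $0$ for which exactness fails. This contradicts (b). $\square$

At a B-stationary local minimizer, bounded M-multipliers imply Condition (L), by Corollary 4.3 and Theorem 5.2. The converse is false. For $n=1$, $f=x$ and the pairs $(-1,x)$ and $(x^2,1)$, the M-multipliers at $0$ are unbounded, but there is no nonzero critical direction.

## 6. The classical $l_1$-penalty function

Put $\theta_i:=G_iH_i$. The classical penalty function of (1) is

$$
P(x,\alpha):=f(x)+\alpha\sum_{i=1}^l\big(\max\{-H_i(x),0\}+\max\{\theta_i(x),0\}\big). \tag{18}
$$

In this section, $c_1,\dots,c_{2l}$ denote the functions $-H_i$ and $\theta_i$. Stable exactness of (18) can be characterized without any constraint qualification and without any assumption on $I_{00}$.

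**Theorem 6.1.** *The function (18) is stably exact at a local minimizer $x^*$ of (1) if and only if $x^*$ is strongly stationary and no set $J\subseteq\{1,\dots,2l\}$ has all of the following properties.*

(i) *The gradients $\nabla c_j(x^*)$ $(j\in J)$ are positively dependent.*

(ii) *The vector $-\xi$ is a nonnegative combination of these gradients.*

(iii) *There are points $x^\nu\to x^*$ with $c_j(x^\nu)=\max_kc_k(x^\nu)>0$ for all $j\in J$.*

**Proof.** Regard (1) as the program (7) with singleton groups. The penalty term of Section 3 and the one in (18) bound each other up to constant factors. By Farkas' lemma, B-stationarity for this program is the KKT condition, that is, strong stationarity. Now apply Corollary 3.7 and Proposition 3.8. $\square$

**Corollary 6.2.** *Let $x^*$ be a local minimizer of (1).*

(a) *Suppose that MPVC-MFCQ holds, that $x^*$ is strongly stationary, and that every strong multiplier has $\eta_i^H>0$ for all $i\in I_{00}$. Then (18) is stably exact at $x^*$.*

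(b) *Under MPVC-LICQ, (18) is stably exact at $x^*$ if and only if the unique strong multiplier has $\eta_i^H>0$ for all $i\in I_{00}$.*

**Proof.** (a) Suppose that $J$ satisfies (i)–(iii); we identify $J$ with the corresponding family of functions. By (iii), its members vanish at $x^*$. They are therefore among $-H_i$ $(i\in I_0)$ and $\theta_i$ $(i\in I_0\cup I_{+0})$. We have

$$
\nabla\theta_i(x^*)=G_i(x^*)\nabla H_i(x^*)\ \ (i\in I_0),\qquad \nabla\theta_i(x^*)=H_i(x^*)\nabla G_i(x^*)\ \ (i\in I_{+0}).
$$

For $i\in I_{0+}$, the functions $-H_i$ and $\theta_i$ have opposite signs near $x^*$, so at most one of them lies in $J$. For $i\in I_{0-}$, both gradients are positive multiples of $-\nabla H_i(x^*)$. If $J$ contained no $\theta_k$ with $k\in I_{00}$, the dependence in (i) would therefore give a nonzero $\eta$ contradicting (6).

Hence $\theta_k\in J$ for some $k\in I_{00}$. Then $-H_k\notin J$, since otherwise (iii) would force $G_k(x^\nu)=-1$. As $\nabla\theta_i(x^*)=0$ for $i\in I_{00}$, property (ii) now yields a strong multiplier with $\eta_k^H=0$. This contradicts the assumption.

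(b) Sufficiency follows from (a). Conversely, let $\eta_k^H=0$ for some $k\in I_{00}$. Multiplying the $G_i$ by positive constants changes neither $\eta^H$ nor stable exactness. So we may assume $|G_i(x^*)|<1$ for all $i$. Put

$$I':=\{i\in I_{0+}\mid\eta_i^H<0\},\qquad I'':=I_0\setminus(I'\cup\{k\}).$$

By MPVC-LICQ and the inverse function theorem, there are points $x(t)\to x^*$, as $t\downarrow0$, at which

$$
G_k=H_k=\sqrt t,\qquad \theta_i=t\ \ (i\in I_{+0}\cup I'),\qquad H_i=-t\ \ (i\in I'').
$$

Let $J$ consist of $\theta_i$ $(i\in\{k\}\cup I_{+0}\cup I')$ and $-H_i$ $(i\in I'')$. All these functions equal $t$ at $x(t)$. For small $t$ we have $|\theta_i(x(t))|<t$ for $i\in I''$, and all remaining constraint functions are negative. Thus (iii) holds.

Property (i) holds because $\nabla\theta_k(x^*)=0$, and (ii) follows from (4) and $\eta_k^H=0$. By Theorem 6.1, stable exactness fails. $\square$

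For $I_{00}=\emptyset$, part (b) contains [2, Corollary 6.8]. The following explicit example shows that the assumption $I_{00}=\emptyset$ cannot simply be deleted from that result.

**Example 6.3.** Let $n=2$, $l=1$, $(G_1,H_1)=(x_1,x_2)$, and

$$
f(x):=-\frac{x_1x_2}{\|x\|^{1/2}}\quad(x\ne0),\qquad f(0):=0 .
$$

The function $f$ is smooth away from the origin and positively homogeneous of degree $3/2$, so it is $C^1$. It is nonnegative on $X$. Hence $x^*=0$ is a global minimizer, and MPVC-LICQ holds there. Yet, for every $\alpha>0$,

$$
P((t,t),\alpha)=-2^{-1/4}t^{3/2}+\alpha t^2<0\quad\text{for all small }t>0 .
$$

Thus (18) is not exact at $x^*$.

## 7. Final remarks

Exactness of the MPVC-tailored penalty function follows from B-stationarity and a bound on the multipliers of the given objective. No error bound is needed. Theorem 4.2 is optimal among results that use the constraints and $\nabla f(x^*)$, and Theorem 5.2 is optimal among those that use only values and gradients at $x^*$.

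The necessity statements concern classes of $C^1$ problems. For one particular objective, exactness is equivalent to calmness of the program [19] and may hold without being stable. Likewise, Corollary 6.2(b) and Example 6.3 do not exclude exactness of the $l_1$-penalty function for objectives with additional smoothness.
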